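# Limits of latent variable selection in mixed-outcome models with Gaussian triangular loadings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Latent variables in mixed-outcome models are commonly identified by a lower triangular loading matrix and then selected by penalization. We determine how well any method can select them when the free loadings are drawn from a Gaussian distribution and the number q of candidates grows faster than log n. Suppose that there are at least 4q outcomes and that log q = o(log n). If exactly one randomly placed candidate is superfluous and covariates have no latent effects, the best probability of finding it is asymptotic to (log n) log(q/log n)/(4q). In a second problem, one covariate acts on a random subset of the candidates, with random signs and a fixed standardized size. For log n ≪ j and j/q bounded away from one, the best test of whether the jth candidate is affected has power exceeding its size by an explicit multiple of (log n/j)^{1/2}. Neither answer depends on the outcome types or on the size of the non-zero signals. Selection thus fails although the triangular block of loadings can be estimated, up to rotation, at almost the parametric rate.

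Key words: change point, latent variable model, lower bound, oracle property, random triangular matrix, selection of latent variables

## 1 Introduction

Latent variable models describe the dependence among continuous and ordinal outcomes through unobserved traits. An analyst has to decide which of the candidate traits are present and which depend on covariates. Zhou *et al.* (2014) identify the traits by a lower triangular loading matrix and make both decisions by penalized likelihood. They give an oracle property for fixed dimensions, and they motivate the method by settings with many candidates. It is therefore natural to ask how far the oracle property can be extended when the number q of candidates grows.

Much of the existing theory concerns the *number* of factors, which is invariant under rotation (Chen & Li, 2022; Drton *et al.*, 2025; Nguyen & Hirose, 2026). The decisions of Zhou *et al.* (2014) concern individual factors, and so rely on the triangular constraint. Inference under this constraint is known to depend on the order of the outcomes (Lopes & West, 2004; Leung & Drton, 2016). Frühwirth-Schnatter *et al.* (2023) show that the rows in which the non-zero columns begin are identified once the error variances are. These works do not bound the accuracy with which such labels can be learned from a sample.

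The closest mathematical result is due to Viswanath & Trefethen (1998), who proved that Gaussian triangular matrices are exponentially ill-conditioned. Goldsheid & Zeitouni (2025) treat the corresponding recursion with random signs. Ill-conditioning does not by itself settle the selection problem. It exhibits one unstable direction, and a selection method might resolve that direction by using sparsity or the known size of the non-zero parameters.

We derive the optimal performance, including the constants, in two selection problems with Gaussian loadings and q ≫ log n. In the first, no method finds a single superfluous candidate with probability bounded away from zero. In the second, no method separates covariate-dependent traits from random effects appreciably better than a rule that ignores the data. The bounds hold for any number p ≥ q of outcomes. They are sharp when p ≥ 4q and log q = o(log n).

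Both results come from one reduction. For decisions about the jth candidate, a sample of size n is worth about as much as exact knowledge of the loadings, up to rotation, *with the first j/log n outcomes removed*. This turns the first problem into a change-point problem for chi-squared degrees of freedom, and the second into a smoothing problem.

Section 2 describes the model and the two problems. Section 3 constructs the procedures that attain the bounds, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Latent variable model with random loadings

The model of Zhou *et al.* (2014), with a scalar covariate of interest $Z_i$, is

$$U_i=\beta X_i+\alpha\xi_i+\varepsilon_i,\qquad \xi_i=\gamma Z_i+e_i,\qquad i=1,\dots,n. \tag{2.1}$$

The errors $\varepsilon_i\sim N_p(0,\Sigma_\varepsilon)$ and $e_i\sim N_q(0,\Sigma_e)$ are independent, with $\Sigma_\varepsilon=\mathrm{diag}(\sigma_{\varepsilon l}^2)$ and $\Sigma_e=\mathrm{diag}(\sigma_{el}^2)$. The $p\times q$ matrix $\alpha$ is lower triangular with unit diagonal. A continuous outcome is $Y_{il}=U_{il}$. An ordinal outcome has at least two levels, equals $y$ when $c_{l,y-1}<U_{il}\le c_{l,y}$, and has $\sigma_{\varepsilon l}=1$. We allow any mixture of the two types.

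Candidate $l$ is *superfluous* if $\sigma_{el}=\gamma_l=0$. When $\sigma_{el}>0$, it is a *random effect* if $\gamma_l=0$ and a *latent variable* otherwise.

Put $\Lambda=\alpha\Sigma_e^{1/2}$ and take $\gamma=\Sigma_e^{1/2}g$. Then

$$U_i=\beta X_i+\Lambda(gZ_i+w_i)+\varepsilon_i,\qquad w_i\sim N_q(0,I). \tag{2.2}$$

This formula makes sense for any $\Lambda$. The law of the data is unchanged when $(\Lambda,g)$ is replaced by $(\Lambda O,O'g)$ with $O$ orthogonal.

Let $\Lambda^0$ be a lower triangular $p\times q$ matrix with independent entries

$$\Lambda^0_{lj}\sim N(0,1)\quad(l>j),\qquad \Lambda^0_{ll}=\sigma_l, \tag{2.3}$$

where the $\sigma_l$ have a fixed sub-Gaussian law on $(0,\infty)$. The choice $\sigma_l\equiv1$ gives $\Sigma_e=I$ and standard normal free entries in $\alpha$. Half-normal $\sigma_l$ give the default prior of Bayesian factor analysis (Geweke & Zhou, 1996; Lopes & West, 2004). All the random quantities introduced next are independent of $\Lambda^0$ and of one another.

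**Problem I (one superfluous candidate).** Let $J$ be uniform on $\{1,\dots,q\}$. Let $g=0$, and obtain $\Lambda$ from $\Lambda^0$ by setting column $J$ to zero. Define

$$\Pi_n=\sup_{\widehat J}P(\widehat J=J).$$

**Problem II (latent variable or random effect).** Let $\Lambda=\Lambda^0$ and $g_l=s\eta_lS_l$. Here $s>0$ is fixed, the $\eta_l$ are fair signs, and the $S_l$ are Bernoulli with fixed mean $\omega\in(0,1)$. Define

$$D_{n,j}=\sup_{0\le\phi\le1}\{E(\phi\mid S_j=1)-E(\phi\mid S_j=0)\}.$$

This is the largest difference between the power and the size of a test of $\gamma_j=0$. By rescaling $Z_i$, we take $s=1$.

Probabilities average over the parameters and the data. The suprema run over all randomized procedures, including those that know the distributions above, $\beta$, $\Sigma_\varepsilon$ and the thresholds.

Neither problem suffers from a lack of identifiability when $p\ge4q$. By (A.3) below, the law of the data almost surely determines $g$ and the first $q$ rows of $\Lambda$ up to a common rotation. In Problem I, $J$ is the first row that lies in the span of its predecessors. In Problem II, triangularity fixes the rotation.

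## 3 Selection and estimation

### 3.1. Trimmed Gram–Schmidt statistics

Write $\lambda_l'$ for row $l$ of $\Lambda$. Discard the first $k$ rows and orthogonalize the remaining ones in order. For $k<l\le q$, write the residual of $\lambda_l$ after projection on $\lambda_{k+1},\dots,\lambda_{l-1}$ as $r_lf_l$, where $r_l>0$ and $|f_l|=1$. Put $h_l=f_l'g$.

The numbers $r_l$ and $h_l$ depend on $k$ and are invariant under rotation. Appendix A.4 gives moment estimators $\widehat\Lambda$ and $\widehat g$ of the first $q$ rows of $\Lambda$ and of $g$, up to rotation. Applying the same orthogonalization to them gives $\widehat r_l$ and $\widehat h_l$. Fix $\epsilon\in(0,1/4)$.

### 3.2. Selection of the superfluous candidate

Set

$$N_0=\big\lceil(\log n)\{\log(q/\log n)\}^{1/2}\big\rceil,\qquad N_{i+1}=\lceil(1+\epsilon)N_i\rceil. \tag{3.1}$$

Visit the blocks $(N_i,N_{i+1}]$ with $N_{i+1}\le q$ in increasing order. In block $i$, use $k=\lceil(1+3\epsilon)N_i/\log n\rceil$ and find the $j$ in the block that maximizes

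$$\sum_{N_i<l<j}\big(\widehat r_l^{\,2}-k-E\sigma_1^2+\tfrac12\big). \tag{3.2}$$

Stop and report this $j$ as soon as it satisfies $j\le N_{i+1}-\epsilon^2N_i$. If this never happens, report any index.

### 3.3. Testing for a covariate effect

Given $j$ and $k$, put

$$m=\lceil k(\log k)^{1/2}\rceil,\qquad \mathcal B=\{j-m,\dots,j+m\},\qquad b=k\{2\omega/(1-\omega)\}^{1/2}.$$

Let $a_l\propto e^{-|l-j|/b}$ be weights on $\mathcal B$ with sum one, and let $A_l=I(l>j)-\sum_{i<l}a_i$. Define

$$T=\sum_{l\in\mathcal B}(a_l+kA_l/b^2)(h_l^2-\omega). \tag{3.3}$$

Take $k=\lceil(1+3\epsilon)j/\log n\rceil$ and compute $\widehat T$ from the $\widehat h_l$. Reject $\gamma_j=0$ with probability $\min(1,k\widehat T_+)$.

## 4 Large sample properties

Throughout, $n\to\infty$, the dimensions $p\ge q$ depend on $n$, and $L=\log(nq^6)$. Conditions 1–3 in Appendix A.2 are assumed. They require a bounded non-singular design, bounded nuisance parameters and sub-Gaussian $\sigma_l$.

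**Theorem 1** *In Problem I, suppose that $q/\log n\to\infty$.*

*(a) We have*
$$\Pi_n\le\{1+o(1)\}\frac{L}{4q}\log\frac qL .$$

*(b) If also $p\ge4q$ and $\log q=o(\log n)$, then*
$$\Pi_n\sim\frac{\log n}{4q}\log\frac q{\log n}.$$

**Theorem 2** *In Problem II, let $j=j_n$ satisfy $j/L\to\infty$ and $\limsup j/q<1$. Put $C_\omega=(4\pi)^{-1/2}\{2\omega^3(1-\omega)\}^{-1/4}$.*

*(a) We have $D_{n,j}\le\{1+o(1)\}C_\omega(L/j)^{1/2}$.*

*(b) If also $p\ge4q$ and $\log q=o(\log n)$, then*
$$D_{n,j}\sim C_\omega\Big(\frac{\log n}{j}\Big)^{1/2}.$$

In each part (b), the procedure of Section 3 attains the stated value up to a factor that tends to one as $\epsilon\to0$. For example, when $\omega=1/2$, the best probability of classifying candidate $j$ correctly is $1/2+\{0.237\ldots+o(1)\}(\log n/j)^{1/2}$.

**Corollary 1** *Suppose that $q/\log n\to\infty$. In Problem I, every procedure selects the correct set of non-zero variances with probability tending to zero. In Problem II, the expected proportion of correctly classified candidates is at most $\max(\omega,1-\omega)+o(1)$.*

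The last value is achieved by giving every candidate the same label. The next result shows that the failure occurs even when the loadings are accurately estimated up to rotation. In Problem I, the zero column is deleted from $\Lambda$, together with the matching entry of $g$, and the statement is uniform in $J$.

**Proposition 1** *Suppose that $p\ge4q$, $q\to\infty$ and $\log q=o(\log n)$. Each of the following holds with probability $1-O(q^{-2})$.*

*(a) For some orthogonal $O$, the first $q$ rows $\Lambda_{[q]}$ of $\Lambda$ satisfy*
$$\|\widehat\Lambda-\Lambda_{[q]}O\|_F+|\widehat g-O'g|\le n^{-1/2+o(1)}.$$

*(b) If $k\to\infty$ and $k<M\le\min\{q,(1-\epsilon)k\log n\}$, then for some $c=c(\epsilon)>0$,*
$$\max_{k<l\le M}\big(|\widehat r_l^{\,2}-r_l^2|+|\widehat h_l^2-h_l^2|\big)\le n^{-c}.$$

## 5 Discussion

Under (2.3), the sparsity part of the oracle property cannot be extended to $q\gg\log n$ by any choice of penalty, tuning rule or algorithm. This remains so when all non-zero variances are equal and known. Because the bounds concern averages, they also bound the worst-case performance over any larger model containing these problems.

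The results do not contradict fixed-dimensional theory, and they do not cover $q=O(\log n)$. When $q$ is a power of $n$, parts (a) apply, but we do not claim that their constants are sharp. The procedures in Section 3 use the distribution of the parameters and serve to establish sharpness.

The proofs rely on the rotational invariance of Gaussian loadings. Further zero restrictions, or non-Gaussian loadings (Rohe & Zeng, 2023), carry additional information about the rotation. Our results suggest that selection among many candidates needs information of this kind.

## Appendix

### A.1 Notation

Positive constants $c$ and $C$ may change between occurrences. They depend only on $\epsilon$, $\omega$, $s$ and Conditions 1–3. The symbol $\widetilde O$ hides powers of $\log k$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\delta_l$ for the $l$th coordinate vector. Put $v=\omega(1-\omega)$.

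In Problem I we condition on $J$ and write $P_j=P(\cdot\mid J=j)$. In Problem II we set $J=\infty$.

Let $\mathcal H_l=\mathrm{span}\{\delta_i:i\le l,\ i\ne J\}$. For $k\le l\le q$, let $\mathcal V_l$ be the orthogonal complement of $\lambda_{k+1},\dots,\lambda_l$ in $\mathcal H_l$. Almost surely, $\dim\mathcal V_l=k-I(J\le l)$. Let $V_l$ be the orthogonal projection on $\mathcal V_l$, and put $G_l=|V_lg|^2$.

### A.2 Conditions

(1) The vectors $\widetilde X_i=(X_i',Z_i)'$ are non-random and uniformly bounded, have fixed dimension, and have first entry one. The smallest eigenvalue of $n^{-1}\sum_i\widetilde X_i\widetilde X_i'$ is bounded away from zero.

(2) The parameters $\beta$ and $\Sigma_\varepsilon$ and the thresholds are non-random. The rows of $\beta$, the numbers $\sigma_{\varepsilon l}^{\pm1}$ and the first thresholds $c_{l,1}$ are uniformly bounded.

(3) The law of $\sigma_1$ is fixed, $\sigma_1>0$, and $E\exp(c\sigma_1^2)<\infty$ for some $c>0$.

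### A.3 Reduction to the trimmed statistics

We use a variant of the Bartlett decomposition. Given $g$ and the earlier rows, $\lambda_l$ is a standard Gaussian vector in $\mathcal H_{l-1}$ plus $\sigma_l\delta_lI(l\ne J)$. Split the Gaussian part into its coordinates $\nu_l$ on $f_{k+1},\dots,f_{l-1}$ and its projection $x_l$ on $\mathcal V_{l-1}$. Then
$$r_lf_l=x_l+\sigma_l\delta_lI(l\ne J).$$

Put $\rho_l=|x_l|$. The variables $\nu_l,\rho_l,\sigma_l$ are independent of one another, of $g$ and of the earlier rows, and $\nu_l$ is standard normal. In particular, the $r_l^2$ are independent, with

$$r_l^2\sim\begin{cases}\chi_k^2+\sigma_l^2,&l<J,\\ \chi_k^2,&l=J,\\ \chi_{k-1}^2+\sigma_l^2,&l>J.\end{cases} \tag{A.1}$$

In Problem II, let $t_l/\sqrt k$ be the cosine of the angle between $x_l$ and $V_{l-1}g$. If $V_{l-1}g=0$, use instead any direction in $\mathcal V_{l-1}$ determined by the earlier rows. Then $t_l$ is also independent of all the variables just listed. It has density $\varphi_k(t)\propto(1-t^2/k)_+^{(k-3)/2}$, mean zero, variance one and uniformly sub-Gaussian tails. Since $\mathcal V_{l-1}\oplus\mathbb R\delta_l=\mathcal V_l\oplus\mathbb Rf_l$,

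$$h_l=\frac{\rho_l(G_{l-1}/k)^{1/2}t_l+\sigma_lg_l}{r_l},\qquad G_l=G_{l-1}+S_l-h_l^2. \tag{A.2}$$

The next lemma is a $k$-dimensional version of the recursion of Viswanath & Trefethen (1998). The resulting scale $k\approx N/\log n$ agrees with the logarithmic behaviour at zero of the limiting singular value law of Dykema & Haagerup (2004).

**Lemma 1** *Let $4\le k<N\le q$.*

*(a) If $N<J$, then $E\sum_{l\le k}|V_N\lambda_l|^2\le Ck^2\exp\{-(N-k)(1-C/k)/k\}$.*

*(b) Let $R_N$ be the lower triangular matrix with rows $(\nu_l',r_l,0,\dots,0)$, $k<l\le N$. Then $E\|R_N^{-1}\|_F^2\le e^{N/(k-3)}$.*

*Proof.* (a) Let $z$ be one of the first $k$ rows, and let $k<l\le N$. Then $|V_lz|^2=|V_{l-1}z|^2-(x_l'z)^2/r_l^2$. Given the earlier rows, the last term has mean
$$k^{-1}|V_{l-1}z|^2E(\rho_l^2/r_l^2)\ge k^{-1}|V_{l-1}z|^2\{1-E\sigma_1^2/(k-2)\}.$$
Iterate, and use $E|z|^2\le Ck$.

(b) Block inversion gives
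$$\|R_l^{-1}\|_F^2=\|R_{l-1}^{-1}\|_F^2+(1+|\nu_l'R_{l-1}^{-1}|^2)/r_l^2.$$
Hence $1+E\|R_N^{-1}\|_F^2=\prod_{k<l\le N}(1+Er_l^{-2})$. By (A.1), $Er_l^{-2}\le1/(k-3)$. ∎

**Lemma 2** *Let $k\to\infty$, $k\le(1-\epsilon)N/L$ and $N<M\le q$. Put $\mathcal B=(N,M]$.*

*(a) In Problem I, one randomization of $(r_l)_{l\in\mathcal B}$ reproduces the law of the data under every $P_j$, $j\in\mathcal B$, to within $Cq^{-2}$ in total variation.*

*(b) In Problem II, a randomization of*
$$W=\Big(\lambda_1,\dots,\lambda_N;\ (g_l)_{l\notin\mathcal B};\ \sum_{l\in\mathcal B}S_l;\ (\sigma_l,\rho_l,h_l)_{l\in\mathcal B}\Big)$$
*reproduces the joint law of $g$ and the data to within $Cq^{-2}$.*

*Proof.* Let $\Delta$ have rows $(V_N\lambda_l)'$ for $l\le k$ and zero rows otherwise. Put $\Lambda^*=\Lambda-\Delta$. Conditioning on the $w_i$ in (2.2) shows that the Kullback–Leibler divergence between the data laws at $(\Lambda,g)$ and $(\Lambda^*,g)$ is at most
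$$\tfrac12\sum_iE_{w}|\Sigma_\varepsilon^{-1/2}\Delta(gZ_i+w_i)|^2\le Cn(\|\Delta\|_F^2+|\Delta g|^2).$$
Now $E(|\Delta g|^2\mid\Lambda)\le\|\Delta\|_F^2$. By Lemma 1(a), the mean divergence is eventually at most $Cnq^2e^{-L}=Cq^{-4}$. By Pinsker's inequality, it suffices to generate data exactly from $(\Lambda^*,g)$.

Use the following orthonormal basis of $\mathcal H_q$: first $f_{k+1},\dots,f_M$, then a basis of $\mathcal V_M$, then $\delta_{M+1},\dots,\delta_q$. If $V_Mg\ne0$, start the basis of $\mathcal V_M$ in its direction. The coordinates in this basis are as follows.

- The first $N$ rows of $\Lambda^*$ lie in the span of $f_{k+1},\dots,f_N$. Their coordinates are functions of $\lambda_1,\dots,\lambda_N$.
- Row $l\in\mathcal B$ is $(\nu_l',r_l,0,\dots,0)$.
- Rows $l>M$ have standard normal coordinates on $\mathcal H_M$, independent of $g$ and of the first $M$ rows. Their other coordinates are unchanged.
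- The vector $g$ is $(h_{k+1},\dots,h_M,G_M^{1/2},0,\dots,0,g_{M+1},\dots,g_q)'$.

In Problem I, everything here except $(r_l)_{l\in\mathcal B}$ is independent of that vector and has the same law for all $J\in\mathcal B$. In Problem II, $W$ determines the last item by (A.2), as well as the first item and the $r_l$. The remaining coordinates are independent of $(g,W)$. In both cases we draw the missing coordinates and sample from (2.2). ∎

### A.4 Proof of Proposition 1

Let $q_0$ be the number of non-zero columns, so that $q_0=q-1$ in Problem I and $q_0=q$ in Problem II. Put $\kappa_l^2=|\lambda_l|^2+\sigma_{\varepsilon l}^2$. Let $K_0$ consist of the first $q$ standardized rows $\lambda_l'/\kappa_l$, and let $K_1,K_2,K_3$ be the next three groups of $q_0$ such rows.

With probability $1-O(q^{-2})$, the following hold for all rows involved:

- $c\le\kappa_l\le q$ and $|\lambda_l'g|/\kappa_l\le C(\log q)^{1/2}$;
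- all entries of $K_{ab}=K_aK_b'$, $a\ne b$, lie in $[-1/2,1/2]$;
- $\|K_a^{-1}\|\le q^5$ for $a=1,2,3$.

The first follows from sub-Gaussian tail bounds. The second holds because rows beyond the $q$th have independent uniform directions. For the third, the columns of the inverse of a square standard Gaussian matrix have norms distributed as $1/|N(0,1)|$. Each exceeds $q^3$ with probability at most $q^{-3}$. Condition on parameters with these three properties.

We estimate probit coefficients and pairwise correlations, as in Muthén (1984). Let $I_{il}=I(Y_{il}>0)$ for continuous outcomes and $I_{il}=I(Y_{il}>1)$ for ordinal ones. Then $EI_{il}=\Phi(\widetilde X_i'\theta_l)$, where $|\theta_l|\le C(\log q)^{1/2}$ and the last entry of $\theta_l$ is $\lambda_l'g/\kappa_l$.

On this ball, the map $\theta\mapsto n^{-1}\sum_i\widetilde X_i\Phi(\widetilde X_i'\theta)$ has a symmetric Jacobian bounded below by $q^{-C}I$. Choose $\widehat\theta_l$ in the ball so that the image is closest to $n^{-1}\sum_i\widetilde X_iI_{il}$.

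The mean of $n^{-1}\sum_iI_{il}I_{il'}$ is Lipschitz in $(\theta_l,\theta_{l'})$. Its derivative in the correlation is an average of bivariate normal densities, and is at least $q^{-C}$ on $[-1/2,1/2]$. Estimate the correlation by minimum distance on this interval, with $\widehat\theta_l$ and $\widehat\theta_{l'}$ inserted.

By Hoeffding's inequality, all these sample moments are within $qn^{-1/2}$ of their means with probability $1-O(q^{-2})$. Thus $K_{ab}$ and $K_1g$ are estimated to within $q^Cn^{-1/2}$. With $Q=(K_1K_1')^{1/2}$, the matrix $O=K_1'Q^{-1}$ is orthogonal, and

$$Q^2=K_{13}K_{23}^{-1}K_{21},\qquad K_0O=K_{01}Q^{-1},\qquad O'g=Q^{-1}K_1g. \tag{A.3}$$

It remains to restore the row scales. For an ordinal outcome, $\kappa_l^{-2}$ is one minus the squared norm of row $l$ of $K_0O$. For a continuous outcome, the least squares residual variance estimates $\kappa_l^2$ to within $q^4n^{-1/2}$, except with probability $O(q^{-4})$.

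All these operations have Lipschitz constants at most $q^C$ in a $q^{-C}$-neighbourhood of the true values. Plugging in defines $\widehat\Lambda$ and $\widehat g$, with arbitrary values when an operation is undefined. This proves (a), since $q^C=n^{o(1)}$.

For (b), Lemma 1(b) and Markov's inequality give $\|R_M^{-1}\|^2\le n^{1-\epsilon/2}$, except with probability $n^{-\epsilon/2+o(1)}=O(q^{-2})$. Let $F$ have rows $f_l'$, $k<l\le M$. The corresponding rows of $\widehat\Lambda O'$ form the matrix $R_M(F+H)$, where $\eta=\|H\|\le n^{-\epsilon/4+o(1)}$.

Write the Gram–Schmidt factorization as $F+H=\widetilde R\widehat F$. Then $\widehat r_l=r_l\widetilde R_{ll}$, and the vector of the $\widehat h_l$ is $\widehat FO\widehat g$. The singular values of $\widetilde R$, and hence its diagonal entries, lie in $[1-\eta,1+\eta]$. Therefore
$$\|\widetilde R-I\|_F^2=\|\widetilde R\|_F^2-2\,\mathrm{tr}\widetilde R+(M-k)\le5q\eta,$$
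and $\|\widehat F-F\|\le\eta+(5q\eta)^{1/2}$. As $r_l\le q$ and $|g|^2\le q$, (b) follows. ∎

### A.5 Proof of Theorem 1

We analyse the change point through two random walks, following Hinkley (1970). The Gaussian case of the next lemma is classical (Siegmund, 1985).

**Lemma 3** *For each $k$, let $\zeta_1,\zeta_2,\dots$ be independent. Let $\zeta_2,\zeta_3,\dots$ be identically distributed with variance one and mean $-\theta<0$, where $\theta\to0$ as $k\to\infty$. Suppose that $\zeta_1$ and $\zeta_2$ have bounded fourth moments and converge in law to $N(0,1)$. Then*
$$P(\zeta_1+\dots+\zeta_t<0\text{ for all }t\ge1)\sim\sqrt2\,\theta .$$

*Proof.* First let $\zeta_1$ have the common law. By the Sparre Andersen identity (Feller, 1971, Section XII.7), the probability equals
$$\exp\Big\{-\sum_{t\ge1}t^{-1}P(\zeta_1+\dots+\zeta_t\ge0)\Big\}.$$
The difference $P(\zeta_1+\dots+\zeta_t\ge0)-\Phi(-\theta\sqrt t)$ tends to zero for each $t$. It is $O(t^{-1/2})$ by the Berry–Esseen theorem. Hence the normal probabilities may be substituted, at a cost of $o(1)$ in the exponent.

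By Riemann approximation,
$$\sum_t\frac{\Phi(-\theta\sqrt t)-\frac12e^{-2\theta^2t}}t\to\int_0^\infty\frac{\Phi(-\sqrt x)-\frac12e^{-2x}}x\,dx=0.$$
The integral vanishes because a $\chi_1^2$ variable and an exponential variable of rate 2 have the same mean logarithm. The probability is thus asymptotic to $(1-e^{-2\theta^2})^{1/2}\sim\sqrt2\theta$.

In general, the probability is $P(\zeta_1<-H)$, where $H\ge0$ is the maximum of an independent walk with the common step law. The case already proved gives $P(\zeta_2<-1)P(H\le1)\le C\theta$, so $P(H\le1)\le C\theta$. By the Markov property at the first passage above $i$, also $P(i<H\le i+1)\le C\theta$. Changing the first step therefore changes the probability by at most
$$C\theta\sum_{i\ge0}\sup_{i\le x\le i+1}|P(\zeta_1<-x)-P(\zeta_2<-x)|.$$
The sum tends to zero by dominated convergence. ∎

*Proof of Theorem 1(a).* Define blocks by (3.1) with $L$ in place of $\log n$, and cut the last one at $q$. For a block $\mathcal B=(N,M]$, take $k=\lfloor(1-\epsilon)N/L\rfloor$. These values of $k$ tend to infinity uniformly over the blocks.

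Let $\psi_j$ be the density under $P_j$ of $(\sigma_l,y_l)_{l\in\mathcal B}$, where $y_l=r_l^2-\sigma_l^2$. The unused variable $\sigma_j$ is included. By Lemma 2(a), any rule satisfies
$$\sum_{j\in\mathcal B}P_j(\widehat J=j)\le\int\max_{j\in\mathcal B}\psi_j+C|\mathcal B|q^{-2}. \tag{A.4}$$

Write $u_d$ for the $\chi^2_d$ density. Under an auxiliary law $\bar P_j$, with density $\bar\psi_j$, let all the $\sigma_l$ and $y_l$ be independent, with $y_l\sim u_k$ for $l<j$ and $y_l\sim u_{k-1}$ for $l\ge j$. By (A.1),
$$\psi_j/\bar\psi_j=u_k(r_j^2)/u_{k-1}(r_j^2-\sigma_j^2).$$
This ratio is $1+O(k^{-1/12})$ when $|r_j^2-k|\le k^{2/3}$ and $\sigma_j^2\le k^{1/4}$. The complementary event has $P_j$-probability $o(1/k)$. Hence
$$\int\max_j\psi_j\le\{1+o(1)\}\int\max_j\bar\psi_j+o(|\mathcal B|/k). \tag{A.5}$$

Let $\Omega_j$ be the event that $j$ maximizes $\bar\psi_i$ over $i\in\mathcal B$. Ties have probability zero, so the last integral is $\sum_j\bar P_j(\Omega_j)$.

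Extend the auxiliary sequence, and the likelihood ratios $\bar\psi_i/\bar\psi_j$, to all integers. Under $\bar P_j$, the log ratios form two independent random walks, one on each side of $j$. Their steps are $\pm\log(u_k/u_{k-1})(y)=\pm\frac12\log y+\text{constant}$. The cumulants of $\log\chi_d^2$ of order at least two are the derivatives of $\log\Gamma$ at $d/2$. It follows that the steps are asymptotically normal, with bounded standardized fourth moments and variance $\sim1/(2k)$. Their means are minus the two Kullback–Leibler divergences between $u_k$ and $u_{k-1}$, both $\sim1/(4k)$. Lemma 3 applies with $\theta\sim(8k)^{-1/2}$. Thus $j$ is the maximizer over all integers with probability $\sim2\theta^2\sim1/(4k)$.

Given $y_{N+1},\dots,y_{M-1}$, the ratios $\bar\psi_i/\bar\psi_j$, $i\ge M$, form a non-negative $\bar P_j$-martingale. By the maximal inequality,
$$\bar P_j\Big(\Omega_j,\ \sup_{i>M}\bar\psi_i/\bar\psi_j\ge1\Big)\le\bar E_j\{I(\Omega_j)\bar\psi_M/\bar\psi_j\}=\bar P_M(\Omega_j).$$
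These bounds sum to one over $j\in\mathcal B$. The same argument applies to $i\le N$. Therefore
$$\int\max_j\bar\psi_j\le\{1+o(1)\}\frac{|\mathcal B|}{4k}+2\le\{1+o(1)\}\frac{\epsilon L}{4(1-\epsilon)}. \tag{A.6}$$

There are at most $1+\log(q/L)/\log(1+\epsilon)$ blocks. The indices $j\le N_0$ contribute at most $N_0=o\{L\log(q/L)\}$. Combine (A.4)–(A.6), sum over the blocks, divide by $q$, and let $\epsilon\to0$. ∎

*Proof of Theorem 1(b).* Here $L\sim\log n$, so it remains to analyse the rule in Section 3.2. By Proposition 1(b), in all blocks the summands of (3.2) are within $n^{-c}$ of
$$z_l=r_l^2-k-E\sigma_1^2+\tfrac12,$$
except with probability $O(q^{-2}\log q)$. By (A.1), $z_l$ has mean $1/2$ before $J$, mean $-1/2$ after $J$, and bounded mean at $J$. In each case $z_l/(2k)^{1/2}$ is asymptotically standard normal, with bounded fourth moment.

Suppose that $J=j\in(N_i,N_{i+1}-\epsilon^2N_i]$. A stop in an earlier block $(N,M]$ requires a sum of $t\ge\epsilon^2N$ consecutive $z_l$, ending at $M-1$, to be at most $t/4$. By Bernstein's inequality, each such event has probability at most $e^{-ct/k}\le n^{-c}$. A union bound shows that an early stop has probability $o(1/q)$.

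In block $i$, the maximizer is $j$ provided that, for all relevant $t\ge1$,
$$\sum_{l=j-t}^{j-1}(-z_l+n^{-c})<0\qquad\text{and}\qquad\sum_{l=j}^{j+t-1}(z_l+n^{-c})<0.$$
These two events are independent. Extend both walks indefinitely and apply Lemma 3 with $\theta\sim(8k)^{-1/2}$. This gives $P_j(\widehat J=j)\ge\{1-o(1)\}/(4k)$.

Each block therefore contributes at least
$$\{1-o(1)\}\frac{(\epsilon-\epsilon^2)\log n}{4(1+3\epsilon)}$$
to $\sum_jP_j(\widehat J=j)$. The number of blocks is asymptotic to $\log(q/\log n)/\log(1+\epsilon)$. Divide by $q$ and let $\epsilon\to0$. ∎

### A.6 Proof of Theorem 2 and Corollary 1

Use the window $\mathcal B=(N,M]$ and the weights of Section 3.3, so that $N=j-m-1$ and $M=j+m$. Until the final step, $k\to\infty$ is arbitrary, subject to $k<N$ and $M\le q$. Sums run over $\mathcal B$, and $W$ is defined as in Lemma 2. Put
$$\Psi=\sum_la_l(S_l-\omega)+\frac v{2\omega k}\sum_lA_l(t_l^2-1).$$

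The projection $V_l$ has rank $k$ and is independent of $g$. Thus $\Gamma_l=G_l-\omega k$ has mean zero. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives
$$P(|\Gamma_l|>x)\le2e^{-c\min(x^2/k,\,x)},\qquad E\Gamma_l^2\le Ck. \tag{A.7}$$

**Lemma 4** *Uniformly over functions $\phi=\phi(W)$ with values in $[0,1]$,*
$$E\{(S_j-\omega)\phi\}=E(\Psi\phi)+o(k^{-1/2}).$$

*Proof. Step 1: a likelihood expansion.* Let $\tau$ either exchange $g_j$ with $g_i$ for some $i\in\mathcal B$, or reverse the sign of $g_j$. Put $\widetilde g=\tau g$ and $d_l=\sum_{i'<l}(\widetilde g_{i'}^2-g_{i'}^2)$, so that $|d_l|\le1$. Define
$$\Xi_\tau=\sum_ld_l\frac{t_l^2-1}{2\omega k}+\sum_l(\widetilde g_l-g_l)\frac{\sigma_lt_l}{(\omega k)^{1/2}}.$$
Then $E(\Xi_\tau\mid g)=0$. With $\mu(g)=E(\phi\mid g)$, we claim that
$$E\,|\mu(\tau g)-\mu(g)-E(\phi\,\Xi_\tau\mid g)|=\widetilde O(k^{-5/6}), \tag{A.8}$$
uniformly in $\tau$ and $\phi$.

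The components of $W$ other than $(h_l)_{l\in\mathcal B}$ have the same conditional law given $g$ as given $\widetilde g$. Given those components and $g$, (A.2) shows that the density of $(h_l)$, wherever all $G_{l-1}>0$, is
$$\prod_l\frac{r_l}{\rho_l}\Big(\frac k{G_{l-1}}\Big)^{1/2}\varphi_k(t_l),\qquad t_l=\Big(\frac k{G_{l-1}}\Big)^{1/2}\frac{r_lh_l-\sigma_lg_l}{\rho_l}.$$
Let $\mathcal L$ be the ratio of this density at $\widetilde g$ to that at $g$. With $W$ fixed, the change replaces $G_{l-1}$ by $G_{l-1}+d_l$.

Let $\mathcal G$ be the event that, for all $l\in\mathcal B$,
$$|t_l|\le\log k,\quad\sigma_l\le\log k,\quad|\rho_l^2-k|\le k^{2/3},\quad|\Gamma_{l-1}|\le k^{2/3}.$$
Its complement has probability smaller than any power of $1/k$. On $\mathcal G$, the change in $t_l$ is
$$-\frac{d_lt_l}{2G_{l-1}}+\widetilde O(k^{-2})\qquad\text{if }\widetilde g_l=g_l.$$
At the remaining indices, of which there are at most two, it is
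$$-\frac{\sigma_l(\widetilde g_l-g_l)}{(\omega k)^{1/2}}+\widetilde O(k^{-5/6}).$$
In this range, $(\log\varphi_k)'(t)=-t+\widetilde O(1/k)$. Since $|\mathcal B|=\widetilde O(k)$, we obtain on $\mathcal G$
$$\log\mathcal L=\Xi_\tau+\sum_l\frac{d_l(t_l^2-1)}2\Big(\frac1{G_{l-1}}-\frac1{\omega k}\Big)I(|\Gamma_{l-1}|\le k^{2/3})+\widetilde O(k^{-5/6}).$$
The summands are martingale differences with second moments $O(k^{-8/3})$. Hence
$$\mathcal R=|I(\mathcal G)(1+\log\mathcal L)-1-\Xi_\tau|$$
has mean $\widetilde O(k^{-5/6})$. Because $\mathcal L\ge1+\log\mathcal L$,
$$\mu(\tau g)\ge E\{\phi I(\mathcal G)\mathcal L\mid g\}\ge\mu(g)+E(\phi\,\Xi_\tau\mid g)-E(\mathcal R\mid g).$$
Applying this inequality to $1-\phi$ gives the reverse bound and proves (A.8).

Each $\tau$ preserves the law of $g$. For the sign reversal, (A.8) therefore yields
$$E(\phi\,g_j\sigma_jt_j)=o(1). \tag{A.9}$$

*Step 2: averaging the exchanges.* Let $\tau_i$ exchange $g_i$ and $g_j$, and put
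$$B_i=(1-\omega)S_i(1-S_j)-\omega S_j(1-S_i).$$
Then $B_i(\tau_ig)-B_i(g)=S_j-S_i$. By (A.8),
$$E\{(S_j-S_i)\phi\}=E[B_i\{\mu(\tau_ig)-\mu(g)\}]=E(\phi B_i\Xi_{\tau_i})+\widetilde O(k^{-5/6}). \tag{A.10}$$

Let $H_i=\sum_l\{I(l>j)-I(l>i)\}(t_l^2-1)/(2\omega k)$. Direct substitution gives
$$\begin{aligned}B_i\Xi_{\tau_i}={}&\{v+(S_i-\omega)(1-\omega-S_j)\}H_i\\&+\{(1-\omega)(1-S_j)g_i+\omega(1-S_i)g_j\}\frac{\sigma_jt_j-\sigma_it_i}{(\omega k)^{1/2}}.\end{aligned}$$
Multiply by $a_i=O(1/k)$ and sum over $i$. The term $i=j$ is zero.

In the first line, the $S_i-\omega$, $i\ne j$, are centred and independent given $S_j$ and the $t_l$. Also $EH_i^2=\widetilde O(1/k)$. The weighted sum is therefore $v\sum_ia_iH_i$ plus an error of $L^2$-norm $\widetilde O(1/k)$. Note that $v\sum_ia_iH_i$ is the second term of $\Psi$.

In the second line, the terms with $i\ne j$ are independent given $(g_j,\sigma_j,t_j)$. Their weighted sum is $vg_j\sigma_jt_j/(\omega k)^{1/2}$ plus an error of $L^2$-norm $O(1/k)$. By (A.9), this line contributes $o(k^{-1/2})$ to the weighted sum of (A.10).

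Finally, $\sum_ia_i(S_j-S_i)=S_j-\omega-\sum_ia_i(S_i-\omega)$, which proves the lemma. ∎

**Lemma 5** *We have $E\Psi_+\sim vC_\omega k^{-1/2}$. The statistic (3.3) satisfies $E|T-\Psi|=o(k^{-1/2})$.*

*Proof.* Summing geometric series gives, uniformly on $\mathcal B$,
$$a_l=\frac{1+o(1)}{2b}e^{-|l-j|/b},\qquad A_l=\pm\frac{1+o(1)}2e^{-|l-j|/b}+O(e^{-m/b}),$$
with the plus sign for $l>j$. Here $b\asymp k$ and $(m/k)e^{-m/b}\to0$. Thus $\sum a_l^2\sim1/(4b)$ and $\sum A_l^2\sim b/4$. With $a_N=0$, the exact ratios $a_{l-1}/a_l=e^{\pm1/b}$ inside $\mathcal B$ also give
$$a_M+\sum_l|a_{l-1}-a_l-A_l/b^2|=o(1/k). \tag{A.11}$$

The summands of $\Psi$ are independent and centred, $\mathrm{var}(t_l^2)\to2$, and $b^2=2\omega^2k^2/v$. Hence
$$\mathrm{var}\,\Psi\sim\frac v{4b}+\frac{v^2b}{8\omega^2k^2}=\frac v{2b}.$$
Lyapunov's theorem and uniform integrability give $E\Psi_+\sim\{v/(4\pi b)\}^{1/2}=vC_\omega k^{-1/2}$.

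For the second claim, (A.2) gives $S_l=h_l^2+\Gamma_l-\Gamma_{l-1}$ and
$$\omega(t_l^2-1)=h_l^2-\omega-\Gamma_{l-1}/k-\iota_l,$$
where
$$\iota_l=\frac{\Gamma_{l-1}}k(t_l^2-1)+\frac{2\rho_l\sigma_lg_l}{r_l^2}\Big(\frac{G_{l-1}}k\Big)^{1/2}t_l+\frac{\sigma_l^2}{r_l^2}\Big(S_l-\frac{G_{l-1}t_l^2}k\Big).$$
The first two terms are martingale differences with variance $O(1/k)$. The third has $L^1$-norm $O(1/k)$. Thus $E|\sum_lA_l\iota_l|=\widetilde O(1)$. Summation by parts gives
$$\Psi-T=a_M\Gamma_M+\sum_l(a_{l-1}-a_l-A_l/b^2)\Gamma_{l-1}-\frac k{b^2}\sum_lA_l\iota_l.$$
The claim follows from (A.7) and (A.11). ∎

*Proof of Theorem 2.* For any test, power minus size equals $E\{(S_j-\omega)\phi\}/v$.

For (a), take $k=\lfloor(1-2\epsilon)j/L\rfloor$. Then $k\to\infty$ and $m=o(j)$, so that eventually $M\le q$ and $k\le(1-\epsilon)N/L$. By Lemma 2(b), every test can be replaced by a function of $W$, at a cost of $O(q^{-2})$. Lemmas 4 and 5 give
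$$D_{n,j}\le E\Psi_+/v+o(k^{-1/2})=\{1+o(1)\}C_\omega k^{-1/2}.$$
Let $\epsilon\to0$.

For (b), take $k$ as in Section 3.3. Again $m=o(j)$, so Proposition 1(b) applies. The test of Section 3.3 therefore differs from $\phi=\min(1,kT_+)$ by $O(kn^{-c}+q^{-2})=o(k^{-1/2})$ in mean. The function $\phi$ depends only on $W$, and
$$E(\phi\Psi)\ge E\Psi_+-2E|T-\Psi|-1/k.$$
Lemmas 4 and 5 now give $D_{n,j}\ge\{1-o(1)\}C_\omega k^{-1/2}$. Let $\epsilon\to0$, and use (a) with $L\sim\log n$. ∎

*Proof of Corollary 1.* Correct selection in Problem I determines $J$, and $\Pi_n\to0$ by Theorem 1(a). In Problem II, candidate $j$ is classified correctly with probability at most $\max(\omega,1-\omega)+D_{n,j}$. By Theorem 2(a), $D_{n,j}\to0$ uniformly over $\epsilon q\le j\le(1-\epsilon)q$. Average over $j$ and let $\epsilon\to0$. ∎
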